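# Event-triggered Stabilization of Coupled Lipschitz Systems with Markovian Switching: Sharp Worst-case Switching Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the links and pinned nodes of a network must switch for an event-triggered controller to inherit the stability of the average network. The node dynamics are globally Lipschitz and QUAD, the switching is an irreducible finite Markov chain with generator $\nu Q_0$, and the average network has coupling intensity $\kappa$ and satisfies a spectral or diagonal Lyapunov condition. Fix the node dynamics and $Q_0$. If the inner coupling is symmetric positive semidefinite in the QUAD metric, a rate $\nu$ of order $\kappa^{3/2}$ suffices on directed graphs of any size, and order $\kappa$ suffices on balanced graphs whose average satisfies the spectral condition after symmetrization. For general inner coupling, order $\kappa^2$ suffices. All three orders are optimal in the worst case: we construct networks that switch at rates of these orders and are unstable under all sufficiently fine sampling. A distributed triggering rule gives exponential convergence with a minimum inter-event time of order $\kappa^{-1}$ ($\kappa^{-2}$ for general inner coupling), provided that the target is constant or the broadcast states are propagated by the node model. For asynchronous zero-order holds and a moving target, we obtain exponential convergence without Zeno behavior.

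## I. Introduction

Pinning control steers a network to a prescribed trajectory by applying feedback at a few nodes and letting the coupling act on the others [1]. When the links switch quickly, the network behaves like its time average, so it can be stabilized even if every frozen topology is unstable [2]–[4]. The switching speed that this requires depends on the coupling strength. The dependence matters because large networks with few pinned nodes need strong coupling.

Event-triggered control replaces continuous communication by occasional broadcasts. Adaldo et al. [5] proved Zeno-free event-triggered pinning under deterministic switching, and Lu, Han and Chen [6] treated Markovian switching.

The closest work is that of Han, Lu and Chen [7], which builds on the continuous-communication result [8, Theorem 3]. Their Theorem 1 uses a trigger based on the average network and asserts mean square stability under fast switching. Its condition involves a term of order $c^2m^3$, where $c$ is the coupling strength and $m$ the number of nodes. Zeno behavior is excluded only under further hypotheses. The condition in [8] is also quadratic in $c$ and grows with $m$.

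Recent work addresses neighboring questions. The papers [9], [10] expand the Lyapunov exponent of a fixed cooperative linear system at high switching frequency. Jeter et al. [11] analyze periodic switching at intermediate rates, and Xu et al. [12] avoid fast switching by letting nodes discard neighbors that are cut off from the leader. We know of no result that determines the required switching rate uniformly over directed networks, even with continuous communication.

In this paper we determine that rate for Lipschitz QUAD nodes, with event-triggered communication. Let $\kappa$ be the coupling intensity of the average network, defined below. For fixed node dynamics, a fixed chain up to its speed, and large $\kappa$, Theorem 1 gives the following orders under the stability conditions (I)–(III) of Sec. III.

| Case | Inner coupling | Graphs | Switching rate | Inter-event time |
|---|---|---|---|---|
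| (I) | arbitrary | directed | $\kappa^{2}$ | $\kappa^{-2}$ |
| (II) | symmetric positive semidefinite | directed | $\kappa^{3/2}$ | $\kappa^{-1}$ |
| (III) | symmetric positive semidefinite | balanced | $\kappa$ | $\kappa^{-1}$ |

The implied constants do not depend on $m$. The last column needs a constant target, a model-based hold, or simultaneous updates. Theorem 2 and Proposition 2 show that none of the six exponents can be improved in Theorem 1. The main case is (II), where a directed path acts as a ratchet that carries errors away from the pinned nodes.

Several tools are borrowed. Correcting a Lyapunov function by a solution of the Poisson equation is the method of [13]. Diagonal weights for M-matrices are classical [14], and our use of a fractional power of a supersolution follows the theory of Hardy inequalities on graphs [15]. Thresholds computed from broadcast data, enforced waiting times and model-based holds appear in [16], [17] and [18]. The ratchet mechanism is well known in physics [19].

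Sec. II sets up the model and proves two lemmas. Sec. III contains the triggering rule and the stability theorem. Sec. IV gives the examples that establish optimality, and Sec. V concludes.

*Notations:* $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $A^s=(A+A^\top)/2$. For a positive diagonal matrix $P=\operatorname{diag}(P_i)$ and $m$-tuples of scalars or vectors, put $\langle y,y'\rangle=\sum_iP_i\,y_i^\top y_i'$. The associated norm and operator norm are written $\|\cdot\|$, and the adjoint is marked by $*$. An $m\times m$ matrix $A$ acts on tuples of vectors as $A\otimes I_n$, while the bold letter $\mathbf A$ means $A\otimes\Gamma$. Every tuple is extended by a zeroth entry equal to $0$.

## II. Preliminaries

Let $\dot s=f(s,t)$ be the target trajectory. For $i=1,\dots,m$ consider

$$
\dot x_i=f(x_i,t)-c\sum_{j=1}^mL_{ij}(\sigma_t)\Gamma[z_j-z_i]-c\epsilon D_i(\sigma_t)\Gamma[z_i-s_i]. \tag{1}
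$$

Here $x_i\in\mathbb R^n$, $c,\epsilon>0$, $\Gamma\neq0$, $L(r)$ is the Laplacian of a directed graph, and $D_i(r)\in\{0,1\}$ indicates pinning. The process $\sigma_t$ is an irreducible Markov chain on $\{1,\dots,N\}$ with generator $Q=[q_{rr'}]$ and invariant distribution $\pi$. We use its completed right-continuous filtration.

Node $i$ has event times $0=t_0^i<t_1^i<\cdots$. On $[t_k^i,t_{k+1}^i)$ the held data follow one of two laws.

- **(Z)** Zero-order hold: $z_i=x_i(t_k^i)$ and $s_i=s(t_k^i)$. This is the system of [7].
- **(M)** Model-based hold: $\dot z_i=f(z_i,t)$ with $z_i(t_k^i)=x_i(t_k^i)$, and $s_i=s$.

**Assumption 1.** The map $f$ is continuous and globally Lipschitz in $x$ with constant $L_f$. It belongs to ${\rm QUAD}(G,\alpha\Gamma,\beta)$ for some positive definite $G$ and $\beta>0$, that is, for all $u,v,t$,

$$
(u-v)^\top G\,[f(u,t)-f(v,t)-\alpha\Gamma(u-v)]\le-\beta\,(u-v)^\top G(u-v). \tag{2}
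$$

After the substitution $x\mapsto G^{1/2}x$ we may take $G=I_n$. The new $\Gamma$ is symmetric positive semidefinite exactly when the old $G\Gamma$ is. By rescaling $c$ and $\alpha$ we may also take $|\Gamma|=1$. All constants refer to this normalization.

Treat the target as node $0$. Put $w_{ij}=-cL_{ij}\ge0$ for $j\ne i$, $w_{ii}=0$, and $w_{i0}=c\epsilon D_i$. Then $H(r)=cL(r)+c\epsilon\operatorname{diag}(D_i(r))$ satisfies

$$
(H(r)\xi)_i=\sum_{j\ge0}w_{ij}(r)(\xi_i-\xi_j).
$$

A bar denotes the $\pi$-average. Let $\bar A=[\bar w_{ij}]_{i,j\ge1}$. The *coupling intensity* is $\kappa=\max_i\bar H_{ii}$, which we assume positive. Define

$$
k_{ij}(r)=\int_0^\infty\big(\mathbb E[w_{ij}(\sigma_t)\mid\sigma_0=r]-\bar w_{ij}\big)dt,\qquad
\mathcal T=\max\frac{|k_{ij}(r)|}{\bar w_{ij}},\qquad
\rho=\max\frac{w_{ij}(r)}{\bar w_{ij}},
$$

with maxima over all modes and all links with $\bar w_{ij}>0$. The other links have $w_{ij}=k_{ij}=0$. We call $\mathcal T$ the *relaxation time*. For on–off links, $\rho\ge1$ is the inverse of the smallest duty cycle.

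If $Q=\nu Q_0$, then for every network

$$
\rho\le\frac1{\min_r\pi_r},\qquad
\mathcal T\le\frac1\nu\max_{r,r'}\Big|\int_0^\infty\Big(\frac{(e^{tQ_0})_{rr'}}{\pi_{r'}}-1\Big)dt\Big|.
$$

If each link turns on and off at rate $\nu$, then $\rho=2$ and $\mathcal T=1/(2\nu)$, however many modes there are.

Let $K(r)$ be built from the $k_{ij}(r)$ as $H(r)$ is built from the $w_{ij}(r)$. The backward Kolmogorov equation gives

$$
\sum_{r'}q_{rr'}K(r')=\bar H-H(r). \tag{3}
$$

The first lemma trades a small part of the decay rate of a directed network for control of the differences across its links.

**Lemma 1.** *Suppose all eigenvalues of $\bar H$ have real part at least $\alpha>0$, and let $0<\delta\le1/4$. There is a positive diagonal $P$ such that $\|I-\bar H/\kappa\|\le1$ and, for all $\xi\in(\mathbb R^n)^m$,*

$$
\langle\xi,\bar H\xi\rangle\ge(1-2\delta)\alpha\|\xi\|^2+\frac{\delta}{2\kappa}\sum_iP_i\Big(\sum_{j\ge0}\bar w_{ij}|\xi_i-\xi_j|\Big)^2. \tag{4}
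$$

*Proof.* Put $\alpha'=(1-\delta)\alpha$. The matrix $\bar H-\alpha'I$ is a nonsingular M-matrix, so its inverse is nonnegative [14]. Applying the inverse and its transpose to the all-ones vector gives positive vectors $v,u$ with $\bar Hv\ge\alpha'v$ and $u^\top\bar H\ge\alpha'u^\top$. Set

$$
\theta=1-2\delta,\quad \phi_i=v_i^\theta,\quad P_i=\frac{u_i}{\phi_i},\quad R_{ij}=\frac{\phi_j}{\phi_i},\quad J(R)=\theta R^{1/\theta}-R+1-\theta .
$$

The function $J$ is convex with $J(1)=J'(1)=0$. Since $1-R=\theta(1-R^{1/\theta})+J(R)$,

$$
\frac{(\bar H\phi)_i}{\phi_i}=\sum_{j\ge0}\bar w_{ij}(1-R_{ij})\ge\theta\alpha'+\sum_{j\ge0}\bar w_{ij}J(R_{ij})\ge0. \tag{5}
$$

In particular $\sum_j\bar w_{ij}R_{ij}\le\bar H_{ii}\le\kappa$.

The nonnegative matrix $B=I-\bar H/\kappa$ thus satisfies $B\phi\le\phi$ and $u^\top B\le u^\top$. Put $\psi_i=|\xi_i|^2/\phi_i$ for $i\ge1$. By Cauchy–Schwarz,

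$$
\|B\xi\|^2\le\sum_iP_i(B\phi)_i(B\psi)_i\le u^\top B\psi\le u^\top\psi=\|\xi\|^2 ,
$$

which is the first claim.

For the second, use the identity

$$
2\xi_i^\top(\xi_i-\xi_j)=\phi_i(\psi_i-\psi_j)+(1-R_{ij})|\xi_i|^2+\frac{|\xi_j-R_{ij}\xi_i|^2}{R_{ij}},
$$

where the last term is omitted for $j=0$. Multiply by $P_i\bar w_{ij}$ and sum. From $u^\top\bar H\psi\ge\alpha'\|\xi\|^2$ and (5) we get

$$
2\langle\xi,\bar H\xi\rangle\ge(1+\theta)\alpha'\|\xi\|^2+\sum_iP_i(X_i+Y_i), \tag{6}
$$

where

$$
X_i=\sum_{j\ge1}\bar w_{ij}\frac{|\xi_j-R_{ij}\xi_i|^2}{R_{ij}},\qquad Y_i=|\xi_i|^2\sum_{j\ge0}\bar w_{ij}J(R_{ij}).
$$

Let $p=2-1/\theta\in[0,1)$. Taylor's formula, the inequality $x^p\le1+p(x-1)$, and Jensen's inequality for the density $2(1-t)$ give

$$
J(R)=\frac{1-\theta}{2\theta}(1-R)^2\int_0^1\frac{2(1-t)\,dt}{(1+t(R-1))^p}\ge\frac{1-\theta}{2\theta}\cdot\frac{(1-R)^2}{1+\frac p3(R-1)} .
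$$

By (5), $\sum_j\bar w_{ij}\big(1+\frac p3(R_{ij}-1)\big)\le\kappa$. Now use $|\xi_i-\xi_j|\le|\xi_j-R_{ij}\xi_i|+|1-R_{ij}||\xi_i|$ and Cauchy–Schwarz:

$$
\Big(\sum_{j\ge0}\bar w_{ij}|\xi_i-\xi_j|\Big)^2\le\Big(\sqrt{\kappa X_i}+\sqrt{\tfrac{2\theta}{1-\theta}\kappa Y_i}\Big)^2\le\frac{1+\theta}{1-\theta}\kappa(X_i+Y_i)\le\frac\kappa\delta(X_i+Y_i).
$$

Insert this in (6). Since $(1+\theta)\alpha'/2=(1-\delta)^2\alpha\ge(1-2\delta)\alpha$, we obtain (4). ∎

**Lemma 2.** *Let $V_1(t),\dots,V_N(t)$ be adapted, right-continuous, and absolutely continuous between locally finitely many jumps, all of which are nonpositive. Suppose $V_r$ and $\dot V_r$ have deterministic bounds on bounded time intervals. Then*

$$
\mathbb E\,V_{\sigma_T}(T)\le\mathbb E\,V_{\sigma_0}(0)+\mathbb E\int_0^T\Big(\dot V_{\sigma_t}(t)+\sum_rq_{\sigma_tr}V_r(t)\Big)dt,
$$

*with equality if there are no jumps.*

*Proof.* Let $I_r(t)$ be the indicator of $\{\sigma_t=r\}$. Then $I_r(t)-\int_0^tq_{\sigma_ur}\,du$ is a martingale, and $d(I_rV_r)=V_r(t-)\,dI_r+I_r(t)\,dV_r$. Discard the jumps of $V_r$, sum over $r$, and take expectations. ∎

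**Definition 1.** System (1) *converges to $s$ with rate $\mu>0$* if, for every initial condition and every $i$,

$$
\mathbb E\sup_{t\ge0}e^{2\mu t}|x_i(t)-s(t)|^2<\infty .
$$

This implies exponential convergence both in mean square and almost surely.

## III. Stability of event-triggered algorithms

Put $y_i=x_i-s$ and $\zeta_i=z_i-s_i$. The measurement error $e_i=y_i-\zeta_i$ is reset to zero at each event of node $i$. With $F_i=f(x_i,t)-f(s,t)$, system (1) becomes

$$
\dot y=F-\mathbf H(\sigma_t)\zeta+d,\qquad d_i=\sum_{j\ge1}w_{ij}(\sigma_t)\Gamma(s_j-s_i). \tag{7}
$$

The term $d$ vanishes under (M). Under (Z) it vanishes if $s$ is constant or if all nodes update simultaneously.

Define the average local disagreement

$$
g_i(\zeta)=\sum_{j\ge0}\bar w_{ij}\,|\Gamma(\zeta_i-\zeta_j)| .
$$

For $\tau>0$, our triggering rule is

$$
t_{k+1}^i=\inf\{t\ge t_k^i+\tau:\ |e_i(t)|>\tau\,g_i(\zeta(t))\}. \tag{8}
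$$

To execute it, run the flow until the earliest of these $m$ times, update the nodes concerned, and repeat. Events of each node are at least $\tau$ apart, so the solution exists for all time.

Under (M), or with a constant target, $e_i=x_i-z_i$ and $\zeta_i-\zeta_j=z_i-z_j$ for $j\ge1$. Node $i$ then needs only its own state, the broadcasts of its neighbors in the average graph, and the target if it is ever pinned.

The theorem covers other rules too. Call a schedule *$\tau$-admissible* if its event times are stopping times without finite accumulation points and, for almost every $t\in[t_k^i,t_{k+1}^i)$,

$$
t-t_k^i\le\tau\qquad\text{or}\qquad|e_i(t)|\le\tau\,g_i(\zeta(t)). \tag{9}
$$

Rule (8) is $\tau$-admissible. So is every non-Zeno execution of the rule of [7, Theorem 1] with time-out at most $\tau$.

We consider three conditions on the average network. Each defines numbers $a$ and $b$.

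- **(I)** $\{P(\alpha I-\bar H)\otimes\Gamma\}^s$ is negative semidefinite for some positive diagonal $P$. Enlarge $\kappa$, if necessary, so that $\|\bar A\|\le\kappa$. Put $a=b=\kappa$.
- **(II)** $\Gamma$ is symmetric positive semidefinite, and all eigenvalues of $\bar H$ have real part at least $\alpha>0$. Put $a=\sqrt{\alpha\kappa}$ and $b=\kappa$.
- **(III)** $\Gamma$ is symmetric positive semidefinite, every $L(r)$ has zero column sums, and all eigenvalues of $\bar H^s$ are at least $\alpha>0$. Put $a=b=\sqrt{\alpha\kappa}$.

In (II) and (III), taking the trace shows $\alpha\le\kappa$. Hence $a\le b\le\kappa$ in all cases.

**Theorem 1.** *Suppose Assumption 1 and one of (I)–(III) hold. Let $0<\mu<\beta$ and $\eta=\min\{\beta-\mu,\ a^2/\kappa\}$. If*

$$
50\,(L_f+\mu+\rho a)\,(b\,\mathcal T+a\,\tau)\le\eta, \tag{10}
$$

*then there is a constant $C$ such that, for either hold, every $\tau$-admissible schedule and every initial condition,*

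$$
\mathbb E\sup_{t\ge0}e^{2\mu t}|y(t)|^2\le C\Big(|y(0)|^2+\mathbb E\int_0^\infty e^{2\mu t}|d(t)|^2dt\Big). \tag{11}
$$

*In particular, suppose that the hold is (M) or that $s$ is constant. Then under rule (8), system (1) converges to $s$ with rate $\mu$, and all inter-event times are at least $\tau$.*

*Proof.* **Step 1: choice of the norm.** In case (I) use the given $P$. In cases (II) and (III) put $\delta=\eta/(4\alpha)\le1/4$. Take $P$ from Lemma 1 in case (II), and $P=I$ in case (III).

In both of these cases $B=I-\bar H/\kappa$ is a nonnegative contraction. In case (III) this holds because its row and column sums are at most one. Since $\bar A\le\kappa B$ entrywise, $\|\bar A\|\le\kappa$ in all three cases. So the matrix $[\,|\bar H_{ij}|\,]$ has norm at most $2\kappa$.

Define the seminorms $\omega_i(y)=\max_r|(\mathbf K(r)^*y)_i|$. We have $|K_{ij}(r)|\le\mathcal T|\bar H_{ij}|$ and $g_i(y)\le\sum_j|\bar H_{ij}||y_j|$. Therefore

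$$
\|g(y)\|\le2\kappa\|y\|,\qquad\|\bar{\mathbf H}^*y\|\le2\kappa\|y\|,\qquad\|\omega(y)\|\le2\kappa\mathcal T\|y\|. \tag{12}
$$

We claim that there is a norm $S=S(y)\ge\|y\|$ with

$$
\langle y,F-\bar{\mathbf H}y\rangle\le-\mu\|y\|^2-\tfrac\eta2S^2, \tag{13}
$$

$$
\|g(y)\|\le2aS,\qquad\|\bar{\mathbf H}^*y\|\le2aS,\qquad\|\omega(y)\|\le2b\mathcal TS. \tag{14}
$$

In case (I), take $S=\|y\|$ and use (2), the matrix inequality in (I), and (12).

In the other two cases put

$$
\xi_i=\Gamma^{1/2}y_i,\qquad\mathcal D=\langle\xi,\bar H\xi\rangle=\langle y,\bar{\mathbf H}y\rangle,\qquad X=\mathcal D-(1-2\delta)\alpha\|\xi\|^2 .
$$

Note that $\|\xi\|\le\|y\|$ and $|\Gamma(y_i-y_j)|\le|\xi_i-\xi_j|$. We have

$$
X\ge\frac{\delta}{2\kappa}\|g(y)\|^2. \tag{15}
$$

In case (II) this follows from Lemma 1. In case (III), balance and Cauchy–Schwarz give

$$
\mathcal D=\frac12\sum_{i,j\ge1}\bar w_{ij}|\xi_i-\xi_j|^2+\sum_i\bar w_{i0}|\xi_i|^2\ge\frac{\|g(y)\|^2}{2\kappa}, \tag{16}
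$$

and $\mathcal D\ge\alpha\|\xi\|^2$ gives $X\ge2\delta\mathcal D$.

Set $S^2=\|y\|^2+2X/\eta$. By (2),

$$
\langle y,F\rangle-\mathcal D\le-\beta\|y\|^2+2\delta\alpha\|\xi\|^2-X\le-\big(\mu+\tfrac\eta2\big)\|y\|^2-X,
$$

which is (13). By (15), $\|g(y)\|^2\le8\alpha\kappa X/\eta\le4a^2S^2$. Next, $\mathcal D\le\alpha\|y\|^2+X\le\alpha S^2$. Since $B^*$ is a contraction,

$$
\|\bar{\mathbf H}^*y\|^2\le\kappa^2\|\xi-B^*\xi\|^2\le2\kappa^2\langle\xi,\xi-B^*\xi\rangle=2\kappa\mathcal D\le2a^2S^2 .
$$

The last bound in (14) follows from (12) in case (II). In case (III) the weights $k_{ij}(r)$ are balanced, so

$$
(K(r)^\top y)_i=\sum_{j\ge1}k_{ji}(r)(y_i-y_j)+k_{i0}(r)y_i .
$$

Apply (16) to the reversed graph, which has the same $\kappa$ and $\mathcal D$. This gives $\|\omega(y)\|^2\le2\kappa\mathcal T^2\mathcal D\le2b^2\mathcal T^2S^2$ and proves the claim.

**Step 2: the measurement error.** Let $\Theta=L_f+\mu+\rho a$. From (10), $\eta\le a^2/\kappa$ and $a\le b\le\kappa$ we get

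$$
\Theta\tau\le\frac a{50\kappa},\qquad(L_f+\mu+\rho\kappa)\tau\le\frac1{50},\qquad\kappa\mathcal T\le\frac1{50}. \tag{17}
$$

Put

$$
h_i=L_f|y_i|+L_f|e_i|+\rho\,g_i(\zeta)+|d_i| .
$$

Since $|(\mathbf H(r)\zeta)_i|\le\rho g_i(\zeta)$, we have $|\dot y_i|\le h_i$. Between events, $\dot e_i=\dot y_i$ under (Z), while $\dot e_i=f(x_i,t)-f(z_i,t)-(\mathbf H(\sigma_t)\zeta)_i$ under (M). Thus $|\dot e_i|\le h_i$ as well. By (9), for almost every $t$,

$$
|e_i(t)|\le\int_{\max\{t-\tau,0\}}^th_i(u)\,du+\tau h_i(t). \tag{18}
$$

Fix $T<\infty$. For a scalar process $\varphi$ consider the norm $\big(\mathbb E\int_0^Te^{2\mu t}\varphi^2dt\big)^{1/2}$. Denote its values on $S(y),\|e\|,\|h\|,\|d\|$ by $\mathsf S,\mathsf E,\mathsf U,\mathsf D$. They are finite: we have $|\zeta_i(t)|\le e^{L_ft}\sup_{u\le t}|y_i(u)|$, so Gronwall's inequality bounds all these processes on $[0,T]$ by deterministic constants.

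Minkowski's inequality and (18) give $\mathsf E\le(e^{\mu\tau}+1)\tau\mathsf U\le2.03\,\tau\mathsf U$. From $g(\zeta)\le g(y)+g(e)$, (12), (14) and (17),

$$
\mathsf U\le(L_f+2\rho a)\mathsf S+(L_f+2\rho\kappa)\mathsf E+\mathsf D\le2\Theta\mathsf S+\mathsf D+0.082\,\mathsf U .
$$

With $\mathsf R=\mathsf S+\mathsf D/(2\Theta)$, it follows that

$$
\mathsf U\le2.2\,\Theta\mathsf R,\qquad\mathsf E\le4.5\,\tau\Theta\mathsf R\le0.09\,\frac a\kappa\,\mathsf R. \tag{19}
$$

**Step 3: a Lyapunov function that does not increase at events.** Define

$$
\begin{aligned}
V_r&=\tfrac12\|y\|^2-\langle y,\mathbf K(r)\zeta\rangle+\sum_iP_i\,\omega_i(y)|e_i|\\
&=\tfrac12\|y\|^2-\langle y,\mathbf K(r)y\rangle+\sum_iP_i\big\{e_i^\top(\mathbf K(r)^*y)_i+\omega_i(y)|e_i|\big\}.
\end{aligned}
$$

Each brace is nonnegative. An event of node $i$ sets the $i$-th brace to zero and changes nothing else. So all jumps of $V_r$ are nonpositive, however the events are correlated with the chain. By (12), (14) and (17), $V_r\ge0$, $V_r(0)\le\|y(0)\|^2$, and

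$$
V_r\le\tfrac12\|y\|^2+2b\mathcal TS\,(S+2\|e\|). \tag{20}
$$

Suppose $\sigma_t=r$. The first expression for $V_r$ and (3) give $\sum_{r'}q_{rr'}V_{r'}=\langle y,(\mathbf H(r)-\bar{\mathbf H})\zeta\rangle$. By (7),

$$
\langle y,\dot y\rangle+\sum_{r'}q_{rr'}V_{r'}=\langle y,F-\bar{\mathbf H}y\rangle+\langle\bar{\mathbf H}^*y,e\rangle+\langle y,d\rangle. \tag{21}
$$

It remains to differentiate the last two terms in the second expression. We have $\|\mathbf K(r)y\|\le\mathcal T\|g(y)\|\le2b\mathcal TS$ and $\|\mathbf K(r)^*y\|\le2b\mathcal TS$. So the derivative of $\langle y,\mathbf K(r)y\rangle$ has modulus at most $4b\mathcal TS\|h\|$. Since $\omega_i$ is a seminorm, $|\frac d{dt}\omega_i(y)|\le\omega_i(\dot y)$ almost everywhere. So the derivative of the sum has modulus at most

$$
2\|\omega(\dot y)\|\|e\|+2\|\omega(y)\|\|h\|\le4\kappa\mathcal T\|h\|\|e\|+4b\mathcal TS\|h\| .
$$

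**Step 4: conclusion.** Apply Lemma 2 to $e^{2\mu t}V_r$. By (13), (14), (20), (21), the last two bounds and Cauchy–Schwarz,

$$
0\le\|y(0)\|^2-\tfrac\eta2\mathsf S^2+\mathsf{SD}+2a\,\mathsf{SE}+8b\mathcal T\,\mathsf{SU}+4\kappa\mathcal T\,\mathsf{UE}+4\mu b\mathcal T\,\mathsf S(\mathsf S+2\mathsf E).
$$

By (19) and (10), the last four terms add up to at most

$$
\Theta\big[9a\tau+(17.6+0.8+4.8)\,b\mathcal T\big]\mathsf R^2\le24\,\Theta(b\mathcal T+a\tau)\mathsf R^2\le0.48\,\eta\,\mathsf R^2 .
$$

Young's inequality now gives $\mathsf S^2\le C_1(\|y(0)\|^2+\mathsf D^2)$, with $C_1$ independent of $T$ and of the schedule. Finally,

$$
\mathbb E\sup_{t\le T}e^{2\mu t}\|y(t)\|^2\le\|y(0)\|^2+2\mu\mathsf S^2+2\,\mathsf{SU}.
$$

Use (19), let $T\to\infty$, and pass to the Euclidean norm. This proves (11). The last assertion is the case $d=0$. ∎

**Remark 1.** Condition (I) is the hypothesis of [7, Theorem 1] with $P$ diagonal, as in [8]. Diagonality is what allows (2) to be summed over the nodes. If $\Gamma$ is symmetric positive semidefinite and $\alpha>0$, the hypothesis of [7] with any positive definite $P$ makes $\{P(\bar H-\alpha I)\}^s$ positive semidefinite, and hence implies (II).

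**Remark 2.** Condition (10) holds if

$$
\mathcal T\le\frac{\eta}{100\,b\,(L_f+\mu+\rho a)},\qquad\tau=\frac{\eta}{100\,a\,(L_f+\mu+\rho a)} .
$$

This gives the table in Sec. I. The waiting time $\tau$ does not shrink as the switching gets faster, and every rate $\mu<\beta$ can be reached. The prefactor $C$ in (11) may depend on the network.

**Remark 3.** The condition in [7, Theorem 1] involves the chain only through $\pi$ and the rates $-q_{rr}$. This is not sufficient as stated, and some mixing quantity such as $\mathcal T$ is needed.

To see this, take $m=n=1$, $f(x)=x$, $s=0$, $\alpha=2$, $\beta=1$ and $c\epsilon=4$. Use two pinned and two unpinned modes. Let the chain jump at rate $q$ between modes of the same kind, and at rate $1/2$ to each mode of the other kind. Then $\bar H=\alpha$, and the condition of [7] holds for large $q$. But a node that starts unpinned stays unpinned on $[0,t]$ with probability $e^{-t}$. Hence $\mathbb E\,x(t)^2\ge e^tx(0)^2$ for every $q$.

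It remains to treat the zero-order hold with a moving target. Here the trigger uses $s(t)$ at every node, as does the trigger of [7].

**Proposition 1.** *Assume the hypotheses of Theorem 1, with hold (Z) and any target $s$. System (1) converges to $s$ with rate $\mu$ under either of the following rules.*

1. *All nodes update whenever (8) fires at one of them. Inter-event times are then at least $\tau$.*
2. *Each node follows (8) and also updates as soon as $|s(t)-s(t_k^i)|\ge e^{-\mu't}$, where $\mu'>\mu$. There is then no Zeno behavior.*

*Proof.* The first schedule is $\tau$-admissible and has $d=0$. For the second, $s$ is uniformly continuous on each bounded interval, so inter-event times there have a positive lower bound. This schedule is therefore $\tau$-admissible, and $|d_i(t)|\le2\rho\kappa e^{-\mu't}$. Apply (11). ∎

## IV. Examples and optimality

Suppose $\rho=2$, $L_f\le\alpha$ and $\beta\le\alpha\le\kappa$. If $ab\,\mathcal T<\beta/150$, then (10) holds for all small $\mu$ and $\tau$. We show that this requirement is optimal up to an absolute constant, jointly in $\alpha$, $\beta$ and $\kappa$.

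**Theorem 2.** *Let $0<\beta\le\alpha/50$, let $M\ge1$ be an integer, and put $\kappa=\alpha/(1-\cos\frac\pi{4M})$. For each of (I)–(III) there is a network with these values of $\alpha,\beta,\kappa$ such that:*

1. *Assumption 1 and the given case hold, $f$ is linear with $L_f\le\alpha$, $s=0$, the graphs are unweighted, $\epsilon=1$ and $\rho=2$;*
2. *$ab\,\mathcal T\le25\beta$;*
3. *for some initial condition and all sufficiently small $\tau$, we have $\mathbb E|y(t)|^2\to\infty$ under every $\tau$-admissible schedule and either hold.*

*Proof.* Put $c=\kappa$ and $\theta=\pi/(4M)$. There are two modes $\pm$, which alternate at rate $\nu$. Each link is present in exactly one mode, so $\rho=2$ and $\mathcal T=1/(2\nu)$.

We first treat continuous communication, $e=0$. In each case we find initial data with

$$
\mathbb E|y(t)|^2\ge c_0e^{2\beta t}\quad\text{for all }t\ge0,\qquad c_0>0. \tag{22}
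$$

**A common path for (II) and (III).** Take $n=1$, $\Gamma=1$, $f(x)=(\alpha-\beta)x$ and $m=4M-1$. Place the nodes on a path whose endpoints $0$ and $4M$ both represent the target. Each node will listen to each of its two neighbors in exactly one mode. Then $\bar H=\frac c2\operatorname{tridiag}(-1,2,-1)$, with smallest eigenvalue $c(1-\cos\theta)=\alpha$.

The first moments $\psi^\pm(t)=\mathbb E[y(t)\mathbf 1_{\{\sigma_t=\pm\}}]$ satisfy

$$
\dot\psi=(\alpha-\beta)\psi-\mathcal H\psi,\qquad(\mathcal H\psi)^\pm=H(\pm)\psi^\pm+\nu(\psi^\pm-\psi^\mp).
$$

Any $\psi(0)$ can be realized by choosing $\sigma_0$ uniformly and $y(0)=2\psi^{\sigma_0}(0)$. Put $\lambda=\alpha-2\beta$. Then (22) follows if $\mathcal H$ has a real eigenvalue at most $\lambda$. It also follows if $\mathcal H\psi\le\lambda\psi$ for some nonzero $\psi\ge0$, because $e^{-t\mathcal H}$ is entrywise nonnegative.

**Case (II).** In mode $+$, each even node listens to both neighbors, and each odd node listens to its neighbor nearer the center $2M$. In mode $-$, even nodes listen to no one, and each odd node listens to its neighbor farther from the center. Define

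$$
\delta=\frac{10\beta}{c\theta},\qquad p=\tfrac12+\delta,\qquad q=\tfrac12-\delta,\qquad u=1-\frac\lambda c=\cos\theta+\frac{\delta\theta}5,\qquad\nu=\frac{cuq}{2\delta}.
$$

Since $\alpha\le c\theta^2/2$, we have $\delta\le\theta/10$ and $q\ge0.4$. Also $1/\sqrt2\le u\le1$. Hence

$$
ab\,\mathcal T\le\frac{c^2\theta}{\sqrt2}\cdot\frac\delta{cuq}\le25\beta .
$$

Let $\varphi=2\theta-\delta$ and $A_k=(q/p)^{k/2}\sin k\varphi$. Then $A_0=0$ and $A_1,\dots,A_M>0$. For $1\le k\le M$ put

$$
\psi^+_{2k}=A_k,\quad\psi^-_{2k}=\Big(1+\frac\lambda\nu\Big)A_k,\quad\psi^+_{2k-1}=\frac{pA_k+qA_{k-1}}u,\quad\psi^-_{2k-1}=\frac{qA_k+pA_{k-1}}u,
$$

and extend by $\psi_{4M-j}=\psi_j$. We check $\mathcal H\psi\le\lambda\psi$ row by row.

At odd nodes, the relations $c+\nu-\lambda=cup/(2\delta)$ and $p^2-q^2=2\delta$ give

$$
\begin{aligned}
(c+\nu-\lambda)\psi^+_{2k-1}-\nu\psi^-_{2k-1}&=cA_k=c\psi^+_{2k},\\
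(c+\nu-\lambda)\psi^-_{2k-1}-\nu\psi^+_{2k-1}&=cA_{k-1}\le c\psi^-_{2k-2},
\end{aligned}
$$

as required. At even nodes in mode $-$, we have $\nu(\psi^-_{2k}-\psi^+_{2k})=\lambda A_k\le\lambda\psi^-_{2k}$.

At even nodes in mode $+$, the required inequality is

$$
2u^2A_k\le u\,(\psi^+_{2k-1}+\psi^+_{2k+1}). \tag{23}
$$

For $k<M$, the right side equals

$$
pA_{k+1}+A_k+qA_{k-1}=(1+2\sqrt{pq}\cos\varphi)A_k .
$$

For $k=M$ it equals $2(pA_M+qA_{M-1})$. Since $M\varphi=\pi/2-M\delta$ and $M\delta\le\pi/40$, this exceeds the preceding expression by

$$
(q/p)^{M/2}\big[2\delta\cos M\delta-2\sqrt{pq}\,\sin M\delta\,\sin\varphi\big]\ge(q/p)^{M/2}\,\delta\Big[2\cos\frac\pi{40}-\frac\pi2\Big]>0 .
$$

So (23) holds if $2u^2-1\le2\sqrt{pq}\cos\varphi$. We have $\sin\varphi\ge2\varphi/\pi\ge1.2\,\theta$ and $2\sqrt{pq}\ge1-4\delta^2$. Therefore

$$
2\sqrt{pq}\cos\varphi\ge\cos2\theta+\delta\sin\varphi-4\delta^2\ge\cos2\theta+0.8\,\delta\theta\ge2u^2-1 ,
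$$

where the last step uses $2(u^2-\cos^2\theta)\le4(u-\cos\theta)$. This proves (22).

**Case (III).** Let the undirected edge $\{j,j+1\}$ be present in mode $+$ for even $j$ and in mode $-$ for odd $j$. Choose $2\nu=\alpha c/(4\beta)$, so that $ab\,\mathcal T=4\beta$.

The eigenvalues of $H(\pm)$ lie in $\{0,c,2c\}$, so $H(\pm)^2-cH(\pm)$ is positive semidefinite. Let $\tilde H=(H(+)-H(-))/2$, and let $v$ be a unit vector with $\bar Hv=\alpha v$. From $\tilde H^2+\bar H^2=(H(+)^2+H(-)^2)/2$ we get

$$
|\tilde Hv|^2\ge\alpha(c-\alpha)\ge0.7\,\alpha c .
$$

In orthonormal sum and difference coordinates,

$$
\mathcal H=\begin{pmatrix}\bar H&\tilde H\\\tilde H&\bar H+2\nu I\end{pmatrix},
$$

and this matrix is positive semidefinite. Test it on $\big(v,-\tilde Hv/(2c+2\nu)\big)$, which has norm at least one. Since $|\bar H|\le2c$ and $2c+2\nu\le0.29\,\alpha c/\beta$,

$$
\lambda_{\min}(\mathcal H)\le\alpha-\frac{|\tilde Hv|^2}{2c+2\nu}\le\alpha-2\beta .
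$$

This proves (22).

**Case (I).** Take $m=2$ and identify $\mathbb R^2$ with $\mathbb C$. Let $\Gamma$ be multiplication by $\mathrm i$, let $f(x)=-\beta x$, and put

$$
H(+)=c\begin{pmatrix}1&-1\\0&1\end{pmatrix},\qquad H(-)=H(+)^\top,\qquad2\nu=\frac{c^2}{8\beta}.
$$

Since $\Gamma$ is skew and $\bar H$ is symmetric, (2) and (I) hold with $P=I$. Also $\|\bar A\|=c/2$ and $ab\,\mathcal T=8\beta$.

Write $(y_1,y_2)=e^{-(\beta+\mathrm ic)t}(\xi_1,\mathrm i\xi_2)$ with $\xi$ real. Then $\dot\xi=(-c\xi_2,0)$ in mode $+$ and $\dot\xi=(0,c\xi_1)$ in mode $-$. Let $\gamma>0$ solve $\gamma(\gamma+2\nu)^2=2\nu c^2$. Since $c\ge50\beta$, we have $\gamma\ge4\beta$. Substitution shows that

$$
\Phi_+=\xi_1^2+\Big(1+\frac\gamma\nu\Big)\xi_2^2-\frac{2c\,\xi_1\xi_2}{\gamma+2\nu},\qquad
\Phi_-=\Big(1+\frac\gamma\nu\Big)\xi_1^2+\xi_2^2+\frac{2c\,\xi_1\xi_2}{\gamma+2\nu}
$$

define an eigenfunction of the generator of $(\xi,\sigma)$ with eigenvalue $\gamma$. Starting from $\xi=(1,0)$ in mode $+$ gives $\mathbb E\,\Phi_{\sigma_t}=e^{\gamma t}$. This proves (22).

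**Passage to event-triggered communication.** In any of the three cases, let $\mathcal L$ be the generator of $(y,\sigma)$ with $e=0$. It acts on the finite-dimensional space of pairs of real quadratic forms. Choose $\gamma_0\in(0,2\beta)$ outside its spectrum there, and solve $\mathcal LW-\gamma_0W=|y|^2$.

If $W\le0$ everywhere, Lemma 2 would give $\int_0^\infty e^{-\gamma_0t}\,\mathbb E|y|^2dt<\infty$ for all initial data. This contradicts (22). So we can choose an initial condition with $W_{\sigma_0}(y(0))>0$.

The event-triggered system differs from the continuous one by the term $\mathbf H(\sigma_t)e$. By Lemma 2, for some constant $C_2$,

$$
e^{-\gamma_0T}\,\mathbb E\,W_{\sigma_T}(y(T))\ge W_{\sigma_0}(y(0))+\mathbb E\int_0^Te^{-\gamma_0t}\big(|y|^2-C_2|y||e|\big)dt .
$$

Inequality (18) holds for every $\tau$-admissible schedule, and $|h|\le C_3(|y|+|e|)$. For small $\tau$, Minkowski's inequality therefore gives

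$$
\int_0^Te^{-\gamma_0t}|e|^2dt\le C_4\tau^2\int_0^Te^{-\gamma_0t}|y|^2dt,
$$

with $C_4$ independent of $T$ and of the schedule. So the integral in the previous display is nonnegative for small $\tau$, and $\mathbb E|y(T)|^2$ grows at least like $e^{\gamma_0T}$. ∎

**Remark 4.** On the directed path, $m$ is of order $\sqrt{\kappa/\alpha}$. For fixed $\alpha$ and $\beta$, the condition of [7] then asks for a switching rate of order at least $\kappa^{7/2}$. Theorems 1 and 2 show that the correct order is $\kappa^{3/2}$. The lower bounds concern fine sampling, and we do not claim that (10) is optimal in $\rho$ or $L_f$.

The order of the waiting time cannot be improved either.

**Proposition 2.** *Consider one permanently pinned node with gain $\kappa$ and target $s=0$.*

1. *Let $\Gamma=1$, $f(x)=(\alpha-\beta)x$ and $0<\beta<\alpha<\kappa$, so that (II) and (III) hold. If $\tau>2/(\kappa-\alpha)$, then no schedule with inter-event times at least $\tau$ is stabilizing, under either hold.*
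2. *Let $\Gamma=\mathrm i$, $f(x)=-\beta x$ and $\kappa\ge4\beta$, so that (I) holds. Then rule (8) with hold (M) and $\tau=4\beta/\kappa^2$ is unstable.*

*Proof.* For the first part put $\chi=\alpha-\beta$. At time $t$ after an event, $y$ has been multiplied by $1-(\kappa-\chi)(e^{\chi t}-1)/\chi$ under (Z), and by $e^{\chi t}(1-\kappa t)$ under (M). Both factors are less than $-1$ for $t\ge\tau$.

In the second part the factor is $e^{-\beta t}(1-\mathrm i\kappa t)$. Here $|e|=\kappa t|\zeta|$ and $g(\zeta)=\kappa|\zeta|$, so events occur with period $\tau$. Put $v=2\beta\tau\le1/2$. Each period multiplies $|y|^2$ by $e^{-v}(1+2v)>1$. ∎

## V. Conclusions

For Lipschitz QUAD nodes under conditions (I), (II) and (III), we have shown that the worst-case switching rate needed for event-triggered pinning has order $\kappa^2$, $\kappa^{3/2}$ and $\kappa$ respectively, uniformly in the number of nodes. One explicit inequality covers all three cases and yields exponential convergence. With a constant target, a model-based hold or simultaneous updates, it also yields a minimum inter-event time that does not shrink as the switching accelerates. With asynchronous zero-order holds and a moving target, Zeno behavior is excluded, but no uniform inter-event time is asserted.
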